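# Asymptotically Exact Generalization Bounds for Adaptively Evaluated Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a learner that explores an arbitrary, possibly infinite, hypothesis space by evaluating $m$ hypotheses on the same $n$ i.i.d. samples. It sees only their empirical errors, and each choice may depend on the earlier ones. The loss takes values in $\{0,1/Q,\dots,1\}$. We determine the worst-case generalization gap, including its leading constant, whenever $m\to\infty$ and $\Lambda=m\ln(nQ^2)=o(n)$. The expected gap is $(1+o(1))\frac12\sqrt{d/n}$, where $d=\Lambda/\ln(n/\Lambda)$. For classification with $m=n^a$ and $0<a<1$, each evaluation therefore costs asymptotically $1/(1-a)$ degrees of freedom. The upper bound holds with high probability for every distribution and adapts to the variance of the loss. It is attained on random labels for every fixed number of classes. The proof starts from the distribution-dependent weights of a union bound, but uses their curvature as functions of the distribution instead of their size.

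**Keywords:** union bound; distribution-dependent weights; adaptive data analysis; infinite hypothesis spaces; Li–Yau inequality

## 1. Introduction

The Union Bound (UB) pays for a data-dependent choice by dividing the confidence among the possible outcomes. In the Distribution-Dependent Weighted UB (DDWUB) of Oneto and Ridella [1], this division may depend on the unknown distribution. For a fixed list of hypotheses, the result is computable from their empirical errors, and it can remove the $\ln n$ term of the shell bounds [2]. The main question left open in [1] is how to treat infinite hypothesis spaces.

An infinite space is often explored through finitely many empirical errors, as in hyperparameter tuning or in the reuse of a benchmark. The list of hypotheses is then still finite, but it is written while the errors are observed. We ask for the exact price of this freedom, and whether distribution-dependent weights achieve it.

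Let $Z_1,\dots,Z_n$ be drawn independently from a distribution $\mu$. Let $\mathcal H$ be any set of hypotheses, with measurable losses $\ell(h,\cdot)$ taking values in $\{0,1/Q,\dots,1\}$. Classification corresponds to $Q=1$. We write

$$R(h)=\mathbb E\,\ell(h,Z),\qquad \hat R(h)=\frac1n\sum_{j=1}^n\ell(h,Z_j),$$

$$\Delta(h)=R(h)-\hat R(h),\qquad \sigma^2(h)=\operatorname{Var}\ell(h,Z)\le\tfrac14 .$$

A *search of length $m$* chooses $h_1,\dots,h_m$, where $h_i$ is any function of $\hat R(h_1),\dots,\hat R(h_{i-1})$. It may know $\mu$, but it has no other access to the sample. Randomized searches are covered by conditioning on their randomness. The *transcript* is

$$T=\big(nQ\hat R(h_1),\dots,nQ\hat R(h_m)\big)\in\{0,\dots,nQ\}^m .$$

The transcript determines the hypotheses, so Bernstein's inequality gives the following known bound (compare [1,4,5]).

**Theorem 1** (DDWUB over transcripts)**.** *Let $q_t\ge0$, with $\sum_tq_t\le1$, be weights that may depend on $\mu$. For each $i$, with probability at least $1-\delta$,*

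$$|\Delta(h_i)|\le\sigma(h_i)\sqrt{\frac{2y}{n}}+\frac yn,\qquad y=\ln\frac{2}{\delta q_T}.$$

For $Q=1$, uniform weights give the order $\sqrt{m\ln n/n}$, while the attacks of [3,6] achieve the order $\sqrt{m/n}$. For $c$ classes with uniformly random labels and $m\ln n\lesssim n/c$, Feldman, Frostig and Hardt [7] proved the upper bound $O(\sqrt{m\ln n/(cn)})$. Acharya and Suresh [8] gave an attack with gap $\frac18\sqrt{m/(cn)}$. They removed the logarithm for a single evaluation and asked whether this extends to more.

We identify both the order and the leading constant. Define

$$\Lambda=m\ln(nQ^2),\qquad U=\frac n\Lambda,\qquad d=\frac{\Lambda}{\ln U}. \tag{1}$$

**Theorem 2** (Upper bound)**.** *For every $\eta>0$ there is $M=M(\eta)$ with the following property. Suppose that $m\ge M$, $U\ge M$ and $e^{-n/M}\le\delta<1$. Then for every $\mu$ and every search of length $m$,*

$$\mathbb P\left\{|\Delta(h_i)|\le\big(\sigma(h_i)+\eta\big)\frac{\sqrt d+\sqrt{2\ln(1/\delta)}}{\sqrt n}\quad\forall i\le m\right\}\ge1-\delta .$$

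The same argument improves Theorem 1 for any choice of weights.

**Theorem 3** (Arbitrary weights)**.** *For every $\eta>0$ there is $M=M(\eta)$ with the following property. Fix $H$ with $M\ln n\le H\le n/M$, and let $e^{-H/M}\le\delta<1$. Take any $\mu$, any $Q$, a search of any length $m$, and weights $q_t$ as in Theorem 1. With probability at least $1-\delta$, either $q_T<e^{-H}$ or*

$$|\Delta(h_m)|\le\frac{\sigma(h_m)+\eta}{\sqrt n}\left(\sqrt{\frac{2H}{\ln\frac{n}{2H}}}+\sqrt{2\ln\frac1\delta}\right).$$

In this range, a complexity $H$ charged by the DDWUB can thus be divided by $\ln(n/2H)$.

For the converse, consider the *random-label problem* with $c$ classes. Here $X$ is uniform on $[0,1]$, and $Y$ is independent of $X$ and uniform on $\{1,\dots,c\}$. A hypothesis maps each $x$ to a probability vector $h(x)$ whose entries are multiples of $1/Q$, and $\ell(h,(x,y))=1-h_y(x)$. For $Q=1$ this is ordinary classification. Every hypothesis has $R(h)=1-1/c$ and $\sigma(h)\le\sqrt{c-1}/c$.

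**Theorem 4** (Matching search)**.** *For every $c\ge2$ and $\eta>0$ there is $M$ such that, if $m\ge M$ and $U\ge M$, some search of length $m$ in the random-label problem satisfies*

$$\mathbb P\left\{\Delta(h_m)\ge(1-\eta)\frac{\sqrt{c-1}}{c}\sqrt{\frac dn}\right\}\ge1-\eta .$$

The quantity $\sigma\sqrt{d/n}$ is the leading term of Scheffé's bound [9] for a $d$-dimensional space of Gaussian contrasts. In this sense $m$ exact empirical errors are worth $d$ degrees of freedom. A related effect, up to constant factors, is known for integer sketches of discrete Gaussian vectors [10]. Our upper bounds cover every $\mu$, but unlike the bound in [7] they do not cover learners that see the unlabeled sample.

The upper bound draws on three earlier ideas. The first is the method of mixtures [11]: we compare the weight $\mathbb P\{T=t\}$ with its average over random perturbations of the sample. The second is the Li–Yau inequality [12], which bounds the Laplacian of the logarithm of a heat kernel by the dimension. We prove an analogue for lattice random walks, with $d$ in the role of the dimension. The third is Stam's averaging of scores over independent summands [13]. The lower bound combines coin weighing [14–16] with a random walk that freezes its coordinates, in the style of [17].

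Section 2 treats a fixed list of hypotheses, and Section 3 passes to adaptive searches. Section 4 describes the matching search, Section 5 gives closed forms, and Section 6 concludes. Appendices A–C contain known results, proofs and technicalities. Throughout, $C$ denotes a constant that may change between occurrences.

## 2. Curvature of the Weights: Simplified Setting

Fix $h_1,\dots,h_m$ and let

$$\Phi(z)=\big(1,\,Q\ell(h_1,z),\dots,Q\ell(h_m,z)\big)\in\mathbb Z^{m+1},$$

with coordinates numbered from $0$. Let $\alpha$ be the law of $\Phi(Z)$. The letter $a$ always denotes a point of its finite support, and $\mathbb E_a$ averages over $a\sim\alpha$.

Let $(W_\tau)_{\tau\ge0}$ be the random walk whose jumps have law $\alpha$ and arrive as a Poisson process of rate one. Put $p_\tau(y)=\mathbb P\{W_\tau=y\}$ and $p=p_n$. For all $\tau>0$ the support of $p_\tau$ is the same, and it is closed under adding $a$. On this support define

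$$r_\tau(y,a)=\frac{p_\tau(y-a)}{p_\tau(y)} .$$

Fix $b$ with $p(b)>0$, and let $\mathbb E_b$ denote expectation given $W_n=b$. With $\varphi(r)=r\ln r-r+1$, set

$$u(a)=r_n(b,a)-1,\qquad I(\tau)=\mathbb E_a\mathbb E_b\,\varphi\big(r_\tau(W_\tau,a)\big),\qquad G(\tau)=-\mathbb E_b\ln p_\tau(W_\tau).$$

All three depend on $b$. The argument has three steps:

- Lemma 1 shows that all sample sizes $\tau$ share one entropy budget;
- Lemma 2 bounds the curvature of $\ln p$ by the part of the budget spent at a single size;
- Theorem 5 averages over the sizes, which divides the budget by $\ln U$.

**Lemma 1.** *The following statements hold for $0<\tau\le n$.*

*(i) $\mathbb E_b\,r_\tau(W_\tau,a)=1+u(a)$, and $\mathbb E_a[(1+u(a))\,a]=b/n$.*

*(ii) $I$ is nonincreasing, and $\tau I(\tau)\le\int_0^\tau I\le G(\tau)\le\ln\frac1{p(b)}$.*

*(iii) If $n\ge12$, $p(b)\ge e^{-n}$ and $\tau\le n/60$, then*

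$$G(\tau)\le\frac{m+1}2\ln(nQ^2)+\frac\tau n\ln\frac1{p(b)} .$$

**Lemma 2.** *Let $k\ge1$ be an integer, $L=3k$ and $\tau=n/L$. There are functions $\bar u(a)$ and $V(a)\ge0$ such that, for every $|\gamma|\le\frac16$ and $\xi\sim\mathrm{Bin}(L,\frac13+\gamma)-k$,*

$$\ln\frac{\mathbb E_\xi\,p(b-\xi a)}{p(b)}\ge\gamma L\,\bar u(a)-\left[\frac{\gamma^2L}{2}(1+6|\gamma|)+C\ln L\right]V(a). \tag{2}$$

*Moreover, for every $\eta\in(0,1)$,*

$$\mathbb E_aV\le2(1+\eta)I(\tau)+C_\eta I(n-\tau),\qquad \mathbb E_a|\bar u-u|\le C\sqrt{I(\tau)I(n-\tau)} . \tag{3}$$

*Here $C$ is absolute and $C_\eta$ depends only on $\eta$.*

In Theorem 5 and Lemma 4, $\Lambda>0$ is a free parameter, and $U$ and $d$ are defined from it as in (1). Fix $\eta\in(0,\frac1{10}]$ and $B\ge1$, and take $U$ large. For the integers $k\in[U^\eta,U^{1-\eta}]$, let

$$w_k=\sqrt k\,\ln^2U,\qquad \omega_k\propto\frac1{k+1},\qquad \sum_k\omega_k=1 .$$

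Draw a fair sign $\varepsilon$, and then $\xi_k\sim\mathrm{Bin}\big(3k,\frac13+\frac{\varepsilon w_k}{3k}\big)-k$. Define the Markov generator

$$\mathcal Gf(b)=\sum_k\frac{\omega_k}{w_k^2}\,\mathbb E_a\mathbb E_{\xi_k}\big[f(b-\xi_ka)-f(b)\big].$$

Call $b$ *regular* if $p(b)\ge e^{-B\Lambda}$ and $G(nU^{-\eta})\le(1+\eta)\Lambda/2$.

**Theorem 5.** *There is $U_0(\eta,B)$ such that the following holds for $U\ge U_0$. Let $g$ be a linear function with $|g(a)|\le1$, $\mathbb E_ag=0$ and $\mathbb E_ag^2=\sigma^2$. Let $0\le\theta,\lambda\le B/\sqrt U$ and $\psi=p\,e^{\theta g}$. At every regular $b$,*

$$\frac{\mathcal G\psi(b)}{\psi(b)}\ge\frac{\lambda g(b)}n-\lambda\theta\sigma^2-\frac{\lambda^2\sigma^2}2-(1+6\eta)\frac d{2n}.$$

The proofs are given in Appendix B. Theorem 5 holds at every regular point, including atypical ones. This is what allows the hypotheses to be chosen adaptively.

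## 3. Curvature of the Weights: General Setting

Consider a search. Each transcript $t$ determines a list of hypotheses, and hence a map $\Phi_t$ and a function $p^t$ as in Section 2. Put $b_t=(n,t)$ and $\pi_n=e^{-n}n^n/n!\ge1/(3\sqrt n)$.

A *signed sample* $\zeta$ is a finite integer combination of point masses. We extend $\Phi_t$ to signed samples by linearity.

**Lemma 3.** *We have $p^t(b_t)=\pi_n\mathbb P\{T=t\}$. For every signed sample $\zeta$,*

$$\sum_tp^t\big(b_t-\Phi_t(\zeta)\big)\le\pi_n .$$

Thus the weights $\mathbb P\{T=t\}$ remain admissible after any perturbation. By Theorem 5, a suitable random perturbation increases the weights of transcripts whose gap exceeds about $\sigma\sqrt{d/n}$. Such transcripts must therefore be rare.

**Lemma 4.** *Let $U$ be large enough in terms of $\eta$ and $B$, and fix $i\le m$. Let $\mathcal T_0$ be a set of transcripts on which $|\Delta(h_i)|\le\epsilon$. Let $p_*>0$ be such that, for each $t\in\mathcal T_0$, every $b$ with $p^t(b)\ge p_*$ is regular. Suppose that $\kappa\ge1/n$ and $0\le\theta,\theta/\kappa\le B/\sqrt U$. Then, for either sign,*

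$$\mathbb E\left[\mathbb 1\{T\in\mathcal T_0\}\exp\left(\pm\theta n\Delta(h_i)-\frac{n\theta^2\sigma^2(h_i)}2\Big(1+\frac1\kappa\Big)-\frac{(1+6\eta)\kappa d}2\right)\right]\le1+\mathcal R,$$

*where $\mathcal R=6\kappa n^{3/2}|\mathcal T_0|\,p_*\,e^{2\theta n\epsilon+8\kappa n\theta^2}$.*

Appendix B proves both lemmas and derives Theorems 2 and 3 from them.

### 3.1. Paying Only for the Competitive Hypotheses

One aim of [1] is to discount hypotheses with high error. Here it can be met by withholding their scores. In round $i$ of a *race*, the learner submits $h_i$ and a threshold $\vartheta_i$, for example the best error so far. It is told $\hat R(h_i)$ if $\hat R(h_i)\le\vartheta_i$, and is otherwise told only that $h_i$ was rejected.

Consider a race with $m$ rounds. Take $\eta$ and $M\ge2$ from Theorem 2, and let $d_k$ be the value of $d$ in (1) for length $k$. Call $k\ge M$ *admissible* if $k\ln(nQ^2)\le n/M$ and $\ln(mk^2/\delta)\le n/M$. Put

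$$\epsilon_k=\Big(\frac12+\eta\Big)\frac{\sqrt{d_k}+\sqrt{2\ln(mk^2/\delta)}}{\sqrt n}.$$

**Corollary 1.** *With probability at least $1-\delta$, the following holds for every admissible $k$. If fewer than $k$ rounds satisfy $\hat R(h_i)\le\vartheta_i+2\epsilon_k$, then $|\Delta(h_i)|\le\epsilon_k$ in all $m$ rounds.*

The holder of the sample can check this condition. The remaining hypotheses enter only through $\ln m$. The proof, in Appendix B, uses the simulation idea of self-bounding algorithms [18].

## 4. What About a Matching Search?

The search of Theorem 4 extracts almost $d$ local measurements from $m$ evaluations, and then converts them into a gap with almost no loss.

For the conversion, give $\{\pm1\}^J\times\{1,\dots,c\}$ the uniform probability, with inner product $\langle\cdot,\cdot\rangle$. Let $\Xi$ be the centered Gaussian process with $\mathbb E\,\Xi(f)\Xi(f')=\langle f,f'\rangle$. For a classifier $h$ on $\{\pm1\}^J$, put $\mathbb 1_h(x,y)=\mathbb 1\{h(x)=y\}$.

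**Lemma 5.** *For every $c\ge2$ and $\eta\in(0,1)$ there are $J$ and a procedure with the following properties. It observes at most $J$ adaptively chosen differences $\Xi(\mathbb 1_{h^+}-\mathbb 1_{h^-})$ and outputs a classifier $h$ with*

$$\mathbb E\,\Xi(\mathbb 1_h)\ge(1-\eta)^3\frac{\sqrt{c-1}}c\sqrt J .$$

*The payoff $\Xi(\mathbb 1_h)$ is an almost everywhere continuous function of $\Xi$.*

For the extraction, we need a coin-weighing matrix with the right leading constant.

**Lemma 6.** *For every $\eta\in(0,\frac14)$ there is $M$ with the following property. Let $K,D\ge M$ and $Q,N\ge1$ be integers with*

$$N\le(1-\eta)K\left(1+\frac{\log_2(Q\sqrt K)}D\right).$$

*Then some matrix with at most $K$ rows, $N$ columns and entries in $\{0,\dots,Q\}$ is injective on $\{v\in\mathbb Z^N:\|v\|_1\le N2^D\}$.*

Both lemmas and Theorem 4 are proved in Appendix B.

## 5. Closed Form Results

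Let $\Omega(m,n,Q)$ be the supremum of $\mathbb E\max_{i\le m}|\Delta(h_i)|$ over all hypothesis spaces, losses, distributions and searches allowed in Section 1.

**Corollary 2.** *If $m\to\infty$ and $m\ln(nQ^2)=o(n)$, then*

$$\Omega(m,n,Q)=\frac{1+o(1)}2\sqrt{\frac{m\ln(nQ^2)}{n\,\ln\frac n{m\ln(nQ^2)}}}\;.$$

*In the random-label problem with a fixed number $c$ of classes, the supremum over searches obeys the same formula with $\sqrt{c-1}/c$ in place of $1/2$.*

For classification this gives the following first-order values.

| Number of evaluations | $\Omega(m,n,1)$ |
|---|---|
| $m\to\infty$, $m=n^{o(1)}$ | $\frac12\sqrt{m/n}$ |
| $m=n^a$, $0<a<1$ | $\frac12\sqrt{m/((1-a)n)}$ |
| $m=n/(\ln n)^a$, $a>1$ | $\frac12\sqrt{m\ln n/((a-1)\,n\ln\ln n)}$ |

No choice of weights in Theorem 1 gives these bounds for all searches. Let $h_1,\dots,h_{m-1}$ have independent fair $0$–$1$ losses. Let $h_m$ be a one-to-one function of their empirical errors, with $\sigma(h_m)=\frac12$. Each transcript, and each value of $h_m$, has probability at most $n^{-(m-1)/2}$. Fewer than $n^{(m-1)/2}/4$ outcomes can have weight above $4n^{-(m-1)/2}$. Hence, with probability at least $\frac34$, the bound of Theorem 1 is at least $(\frac12-o(1))\sqrt{m\ln n/n}$. This exceeds $\Omega(m,n,1)$ by the diverging factor $(1+o(1))\sqrt{\ln U}$.

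## 6. Conclusions and Discussion

For a learner that sees only $m$ empirical errors, we determined the worst-case generalization gap to first order whenever $m\to\infty$ and $m\ln(nQ^2)=o(n)$. The result needs no assumption on the size of the hypothesis space. The size of the distribution-dependent weights overstates this gap by an unbounded factor, while their curvature gives it exactly.

Several questions remain. We have not computed $M(\eta)$, so the bounds are not yet numerical certificates. We do not claim that Theorem 2 has the best constant when $\ln(1/\delta)$ is comparable to $d$. Finally, we have not treated the regime $m\ln(nQ^2)\asymp n$, or learners that also see the unlabeled sample.

## Appendix A. Known Results

**Theorem A1** (Hoeffding, Bernstein; see [19])**.** *For a fixed $h$ and $\epsilon,y>0$,*

$$\mathbb P\{|\Delta(h)|>\epsilon\}\le2e^{-2n\epsilon^2},\qquad \mathbb P\{|\Delta(h)|>\sigma(h)\sqrt{2y/n}+y/n\}\le2e^{-y}.$$

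*A centered binomial variable $S$ with $L$ trials satisfies $\mathbb Ee^{\vartheta S}\le e^{L\vartheta^2/8}$.*

**Theorem A2** (see [20])**.** *An integer-valued variable with variance $v$ has entropy at most $\frac12\ln\big(2\pi e(v+\frac1{12})\big)$.*

**Theorem A3** (see the proof of Pinsker's inequality in [21])**.** *For $r\ge0$, we have $3(r-1)^2/(r+2)\le2\varphi(r)$.*

Two consequences of Theorem A3 are

$$|r-1|\le C\big(\sqrt{\varphi(r)}+\varphi(r)\big),\qquad 1\le(1+\eta)r+C_\eta\varphi(r). \tag{A1}$$

**Theorem A4** ([22])**.** *If $v\in\mathbb R^N$ has $j\ge1$ nonzero coordinates and $x$ is uniform on $\{0,1\}^N$, then $\mathbb P\{x\cdot v=0\}\le j^{-1/2}$.*

## Appendix B. Proofs

**Proof (Lemma 1).** For $\tau\le\tau'\le n$, the convolution identity gives

$$\mathbb E_b[r_\tau(W_\tau,a)\mid W_{\tau'}]=r_{\tau'}(W_{\tau'},a).$$

This proves the first claim of (i). By Jensen's inequality, it also shows that $I$ is nonincreasing. The numbers $N_a$ of jumps equal to $a$ up to time $n$ are independent Poisson variables, so $\mathbb E_bN_a=n\alpha(a)r_n(b,a)$. Since $\sum_aN_aa=b$, the second claim of (i) follows.

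For $0<\tau<n$, the conditional law of $W_\tau$ is

$$\nu_\tau(y)=p_\tau(y)p_{n-\tau}(b-y)/p(b).$$

Its support is finite and does not depend on $\tau$. Define

$$j(y,a)=\frac{p_\tau(y-a)\,p_{n-\tau}(b-y)}{p(b)} .$$

If $j(y,a)>0$, both $y$ and $y-a$ lie in that support. For $y$ in the support,

$$j(y,a)=\nu_\tau(y)\,r_\tau(y,a),\qquad j(y+a,a)=\nu_\tau(y)\,r_{n-\tau}(b-y,a). \tag{A2}$$

From $\partial_\tau p_\tau(y)=\mathbb E_a[p_\tau(y-a)-p_\tau(y)]$ we obtain $\partial_\tau\nu_\tau(y)=\mathbb E_a[j(y,a)-j(y+a,a)]$. Summation by parts gives the de Bruijn-type identity

$$G'(\tau)=\mathbb E_a\sum_y\Big[j(y,a)\ln r_\tau(y,a)-\nu_\tau(y)\big(r_\tau(y,a)-1\big)\Big]=I(\tau).$$

The function $G$ is nonnegative and continuous on $(0,n]$, and $G(n)=\ln(1/p(b))$. This proves (ii).

The entropy of $\nu_\tau$ equals $G(\tau)+G(n-\tau)-G(n)$. By (ii),

$$G(n)-G(n-\tau)=\int_{n-\tau}^nI\le\frac\tau nG(n).$$

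It remains to bound the entropy. A Poisson variable of mean $n$ exceeds $3n$ with probability less than $e^{-n}$, so $b_0\le3n$. Given the multiset of the $b_0$ jumps, each occurs before $\tau$ independently with probability $\tau/n$. Coordinate $i$ of $W_\tau$ then has mean $\tau b_i/n$, whatever the multiset, and variance at most $3Q^2\tau$. By Theorem A2 its entropy is at most $\frac12\ln(nQ^2)$. Summing over the $m+1$ coordinates proves (iii). □

**Proof (Lemma 2).** Define

$$s(r)=\frac{3(r-1)}{r+2},\qquad\text{so that}\quad |s(r)|\le3\quad\text{and}\quad \frac{2+r}3\,s(r)=r-1 .$$

Let $W^1,\dots,W^L$ be the increments of the walk over consecutive intervals of length $\tau$. Consider tuples $o=(o_1,\dots,o_L)$ of points in the support of $p_\tau$ with $\sum_lo_l=b+ka$. For such a tuple put

$$r_l=r_\tau(o_l,a),\qquad s_l=s(r_l),\qquad P(o)=\prod_lp_\tau(o_l)\frac{2+r_l}3 .$$

We generate these tuples in two ways.

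First, add $a$ to each unconditioned increment independently with probability $\frac13+\gamma$. The result equals $o$ with probability $P(o)\prod_l(1+\gamma s_l)$. Hence

$$\mathbb E_\xi\,p(b-\xi a)=\sum_oP(o)\prod_l(1+\gamma s_l).$$

Second, condition on $W_n=b$, choose an independent uniform $k$-subset $S$ of $\{1,\dots,L\}$, and put $O_l=W^l+a\mathbb 1\{l\in S\}$. Then $O=o$ with probability

$$\frac1{p(b)}\prod_lp_\tau(o_l)\binom Lk^{-1}\sum_{|S|=k}\prod_{l\in S}r_l=\frac{P(o)\chi(o)}{p(b)} .$$

Here $\chi(o)$ is the ratio in Proposition A1 for the probabilities $q_l=r_l/(r_l+2)=\frac13+\frac29s_l$.

Comparing the two expressions, and evaluating $s_l$ at $O$, we find

$$\frac{\mathbb E_\xi\,p(b-\xi a)}{p(b)}\ge\mathbb E_b\left[\frac{\prod_l(1+\gamma s_l)}{\chi(O)}\right].$$

Apply Jensen's inequality, Proposition A1, and $\ln(1+x)\ge x-\frac{x^2}2(1+2|x|)$ for $|x|\le\frac12$. This gives (2) with

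$$\bar u(a)=\mathbb E_b\frac1L\sum_ls_l,\qquad V(a)=\mathbb E_b\frac1L\sum_ls_l^2 .$$

To prove (3), abbreviate

$$r=r_\tau(W_\tau,a),\qquad s=s(r),\qquad s'=s\big(r_\tau(W_\tau+a,a)\big),\qquad \rho=r_{n-\tau}(b-W_\tau,a).$$

By exchangeability,

$$\bar u=\mathbb E_b\big[\tfrac23s+\tfrac13s'\big],\qquad V=\mathbb E_b\big[\tfrac23s^2+\tfrac13s'^2\big].$$

By (A2), $\mathbb E_b[\rho s']=\mathbb E_b[rs]$ and $\mathbb E_b[\rho s'^2]=\mathbb E_b[rs^2]$. Also $\mathbb E_a\mathbb E_b\varphi(\rho)=I(n-\tau)$.

Apply the second inequality of (A1) to $\rho$ and multiply by $s'^2\le9$. We obtain

$$V\le(1+\eta)\,\mathbb E_b\Big[\frac{2+r}3s^2\Big]+C_\eta\mathbb E_b\varphi(\rho).$$

Theorem A3 gives $\frac{2+r}3s^2\le2\varphi(r)$, which proves the first bound of (3).

By Lemma 1(i), $u=\mathbb E_b[\frac23s+\frac13rs]$. Therefore $\bar u-u=\frac13\mathbb E_b[(1-\rho)s']$. The first inequality of (A1) and Cauchy–Schwarz now give

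$$\mathbb E_a|\bar u-u|\le C\sqrt{I(n-\tau)\,\mathbb E_aV}+C\,I(n-\tau).$$

Since $I(n-\tau)\le I(\tau)$, the second bound of (3) follows from the first with $\eta=\frac12$. □

**Proof (Theorem 5).** Asymptotic notation refers to $U\to\infty$, and its constants depend only on $\eta$ and $B$. Note that $d/n=1/(U\ln U)$.

Fix $k$, and write $L=3k$, $\tau=n/L$, $w=w_k$ and $\gamma=w/L$. Uniformly in $k$,

$$\gamma=o(1),\qquad \theta=o(\gamma),\qquad \ln L=o(\gamma^2L),\qquad w\lambda=O(U^{-\eta/2}\ln^2U).$$

Regularity and Lemma 1(ii) give $I(\tau)=O(L/U)$ and $I(n)\le I(n-\tau)=O(1/U)$. By (A1) and (3),

$$\mathbb E_a|u|=O(U^{-1/2}),\qquad \mathbb E_a|\bar u-u|=O(\sqrt L/U).$$

Define

$$F(a,\varepsilon)=\ln\frac{\mathbb E_{\xi_k}[\psi(b-\xi_ka)\mid\varepsilon]}{\psi(b)} .$$

Weighting the conditional law of $\xi_k$ by $e^{-\theta g(a)\xi_k}$ gives another shifted binomial law. Its success probability is $\frac13+\gamma'$, with $|\gamma'-\varepsilon\gamma|\le\theta$. By Jensen's inequality, the normalizing factor is at least $e^{-\varepsilon w\theta g(a)}$. Applying (2) with $\gamma'$ gives

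$$F\ge\varepsilon w(u-\theta g)-(1+o(1))\frac{w^2}{2L}V-\mathcal E,\qquad \mathcal E=L\theta|u|+2w|\bar u-u|,$$

where $u$, $g$ and $V$ are evaluated at $a$. The error satisfies

$$\mathbb E_a\mathcal E=O\Big(\frac{w^2}{U\ln^2U}\Big)=o\Big(\frac{w^2d}n\Big).$$

Put $z=\varepsilon w\lambda g(a)$, so that $\mathbb Ez=0$ and $|z|=o(1)$. The tangent line to the exponential at $\ln(1+z)$ gives

$$\mathbb Ee^F-1\ge\mathbb E[(1+z)F]-\mathbb E[(1+z)\ln(1+z)].$$

The last expectation equals

$$\tfrac12w^2\lambda^2\sigma^2+O(w^3\lambda^3)=\tfrac12w^2\lambda^2\sigma^2+o(w^2d/n).$$

By Lemma 1(i), $\mathbb E_a[gu]=g(b)/n$, and so

$$\mathbb E\big[(1+z)\,\varepsilon w(u-\theta g)\big]=w^2\lambda\Big(\frac{g(b)}n-\theta\sigma^2\Big).$$

We now use (3), together with $I(n-\tau)/L=o(d/n)$, to obtain

$$\frac{\mathbb Ee^F-1}{w^2}\ge\frac{\lambda g(b)}n-\lambda\theta\sigma^2-\frac{\lambda^2\sigma^2}2-(1+\eta+o(1))\frac{I(\tau)}L-o\Big(\frac dn\Big).$$

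Averaging the left side with the weights $\omega_k$ gives $\mathcal G\psi(b)/\psi(b)$.

Finally, let $\tau_k=n/(3k)$ and $\Sigma=\sum_k1/(k+1)=(1-2\eta+o(1))\ln U$. Since $I$ is nonincreasing and $b$ is regular,

$$\sum_k\omega_k\frac{I(\tau_k)}{3k}=\frac1{n\Sigma}\sum_kI(\tau_k)(\tau_k-\tau_{k+1})\le\frac{G(nU^{-\eta})}{n\Sigma}\le\frac{1+\eta+o(1)}{1-2\eta}\cdot\frac d{2n}.$$

The claim follows because $(1+\eta)^2/(1-2\eta)<1+6\eta$. □

**Proof (Lemma 3).** Let $\Pi$ be a sample from $\mu$ whose size is Poisson with mean $n$. Then $p^t(b)=\mathbb P\{\Phi_t(\Pi)=b\}$. The equality $\Phi_t(\Pi)=b_t$ says that $\Pi$ has size $n$ and produces the transcript $t$. This proves the first claim.

The events $\{\Phi_t(\Pi+\zeta)=b_t\}$ are disjoint. Indeed, at the first position where two transcripts differ, they evaluate the same hypothesis and require different values. Each event also forces $\Pi+\zeta$ to have total mass $n$. This has probability at most $\pi_n$, since $n$ is a mode of the Poisson law. □

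**Proof (Lemma 4).** Define a process of signed samples with $\zeta_0=0$ as follows. For each $k$, at rate $\omega_k/w_k^2$, add a fresh point $Z\sim\mu$ with a fresh multiplicity $\xi_k$. The law of this process does not depend on the transcript.

Fix $t\in\mathcal T_0$. The process $b(s)=b_t-\Phi_t(\zeta_s)$ has generator $\mathcal G$. With $h_i$ the hypothesis determined by $t$, let

$$g(y)=\pm\big(R(h_i)y_0-y_i/Q\big).$$

Then $g(b_t)=\pm n\Delta(h_i)$, and $g$ satisfies the assumptions of Theorem 5 with $\sigma=\sigma(h_i)$. Put $\lambda=\theta/\kappa$. For $0\le s\le\kappa n$, define

$$\theta_s=\theta-\frac{\lambda s}n,\qquad \Gamma_s=\int_s^{\kappa n}\Big(\lambda\theta_v\sigma^2+\frac{\lambda^2\sigma^2}2+\frac{(1+6\eta)d}{2n}\Big)\,\mathrm dv,$$

and let $f(s,b)=p^t(b)\,e^{\theta_sg(b)-\Gamma_s}$. Then $f(\kappa n,\cdot)=p^t$, and

$$\Gamma_0=\frac{n\theta^2\sigma^2}2\Big(1+\frac1\kappa\Big)+\frac{(1+6\eta)\kappa d}2 .$$

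If $p^t(b)\ge p_*$, Theorem 5 gives $(\partial_s+\mathcal G)f\ge0$. Otherwise, since the total jump rate is at most one and $\lambda/n\le\theta$,

$$(\partial_s+\mathcal G)f\ge-(1+\theta|g(b)|)f\ge-p_*e^{2\theta|g(b)|}.$$

For $|\vartheta|\le2\theta$ and large $U$, Theorem A1 gives

$$\mathbb Ee^{\vartheta\xi_k}\le\cosh(\vartheta w_k)\,e^{3k\vartheta^2/8}\le1+2\vartheta^2w_k^2 .$$

The exponential formula for compound Poisson processes then yields

$$\mathbb Ee^{2\theta|g(b(s))|}\le2e^{2\theta n\epsilon+8s\theta^2}.$$

The jumps are bounded and $f$ grows at most exponentially, so Dynkin's formula applies. It gives

$$p^t(b_t)\,e^{\theta g(b_t)-\Gamma_0}\le\mathbb E\,p^t\big(b_t-\Phi_t(\zeta_{\kappa n})\big)+2\kappa n\,p_*\,e^{2\theta n\epsilon+8\kappa n\theta^2}.$$

Sum over $t\in\mathcal T_0$, divide by $\pi_n$, and apply Lemma 3. □

**Proof (Theorems 2 and 3).** It suffices to take $\eta\le\frac1{10}$ and prove the bounds with $4\eta$ in place of $\eta$. Put

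$$x=\ln\frac1\delta,\qquad x'=x+\eta^2d,\qquad d'=(1+6\eta)d+\eta^2x,\qquad \kappa=\sqrt{\frac{2x'}{d'}}\in\Big[\eta,\frac2\eta\Big].$$

For each $\varsigma\in\{\eta,2\eta,\dots\}\cap(0,1]$, let $\theta=\sqrt{2x'/n}/\varsigma$.

Suppose that Lemma 4 applies to all these values, with $\mathcal R\le1$. Use Markov's inequality for both signs and every $\varsigma$. Outside an event of probability $4e^{-x'}/\eta$, if $T\in\mathcal T_0$ and $\varsigma\ge\sigma(h_i)$, then

$$|\Delta(h_i)|\le\frac{\theta\varsigma^2}2\Big(1+\frac1\kappa\Big)+\frac{\kappa d'/2+x'}{n\theta}=\varsigma\,\frac{\sqrt{d'}+\sqrt{2x'}}{\sqrt n}.$$

The smallest such $\varsigma$ is at most $\sigma(h_i)+\eta$. Also $\sqrt{d'}+\sqrt{2x'}\le(1+5\eta)(\sqrt d+\sqrt{2x})$. Hence

$$|\Delta(h_i)|\le(\sigma(h_i)+4\eta)\frac{\sqrt d+\sqrt{2x}}{\sqrt n}. \tag{A3}$$

It remains to choose the parameters.

*Theorem 2.* Take $\Lambda$ from (1). For large $M$ we have $m\le d\le\Lambda$, and there are at most $e^{2\Lambda}$ transcripts.

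If $x\ge3\Lambda/\eta$, apply Theorem 1 to each $h_i$ with uniform weights and confidence parameter $\delta/m$. Then $y\le(1+\eta)x$, and (A3) follows from $x\le n/M$.

Suppose that $x<3\Lambda/\eta$. Let $\mathcal T_0$ consist of the transcripts with $\max_i|\Delta(h_i)|\le\epsilon=B_1/\sqrt U$. For $B_1$ large in terms of $\eta$, Hoeffding's inequality gives

$$\mathbb P\{T\notin\mathcal T_0\}\le2m\,e^{2\Lambda-2B_1^2\Lambda}\le\delta/2 .$$

We have $\theta,\theta/\kappa\le C_\eta/\sqrt U$ and $\mathcal R\le p_*e^{C_\eta\Lambda}$ for some $C_\eta\ge1$. Take $B=C_\eta$ and $p_*=e^{-B\Lambda}$, so that $\mathcal R\le1$. For large $M$, Lemma 1(iii) shows that every $b$ with $p^t(b)\ge p_*$ satisfies

$$G(nU^{-\eta})\le\Big(\frac12+\frac1{2m}+BU^{-\eta}\Big)\Lambda\le(1+\eta)\frac\Lambda2 .$$

Every such $b$ is therefore regular. Thus (A3) holds for all $i$, except with probability at most $\delta/2+4m\,e^{-\eta^2m}\delta/\eta\le\delta$.

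*Theorem 3.* Take $\Lambda=2H$, $B=1$, $\epsilon=U^{-1/2}$ and $p_*=e^{-(1+\eta)H}$. The required regularity follows from Lemma 1(ii). Let $\mathcal T_0$ consist of the transcripts with $q_t\ge e^{-H}$ and $|\Delta(h_m)|\le\epsilon$. At most $e^H$ transcripts have $q_t\ge e^{-H}$, so Hoeffding's inequality gives

$$\mathbb P\{q_T\ge e^{-H},\ T\notin\mathcal T_0\}\le2e^{-3H}\le\delta/2 .$$

As $M\to\infty$, we have $x'=o(H)$, $\theta=o(U^{-1/2})$ and $\ln n=o(H)$. Therefore $\mathcal R\le e^{-\eta H+o(H)}\le1$. Finally $d\ge2M$, so $4e^{-x'}/\eta\le\delta/2$. □

**Proof (Corollary 1).** Fix an admissible $k$, and simulate the race as follows. If $R(h_i)>\vartheta_i+\epsilon_k$, reject $h_i$ without evaluating it. Otherwise evaluate it and answer as the race would, unless this would be the $k$-th evaluation, in which case halt.

For each fixed round, the hypothesis submitted in that round of the simulation can be made the last one of a search of length $k$. By Theorem 2, all submitted hypotheses have $|\Delta|\le\epsilon_k$, except with probability $\delta/k^2$.

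On this event, the simulation agrees with the real race until it halts. Halting would produce $k$ real rounds with $\hat R(h_i)\le\vartheta_i+2\epsilon_k$. Summing $\delta/k^2$ over $k\ge2$ completes the proof. □

**Proof (Lemma 5).** Let $\vartheta=(1-\eta)\sqrt{J/(c-1)}$. Maintain a function $u$ on $\{\pm1\}^J\times\{1,\dots,c\}$, initially zero. Call a label $y$ *alive* at $x$ if $u(x,y)>-\vartheta$. Call $x$ *active* if at least two labels are alive there.

In round $i$, stop if the fraction of active points is below $\eta$. Otherwise, at each active $x$ take the first two alive labels $y,y'$, and set $f_i(x,y)=x_i$ and $f_i(x,y')=-x_i$. All other values of $f_i$ are zero, so $f_i$ has the form $\mathbb 1_{h^+}-\mathbb 1_{h^-}$. Observe $\gamma_i=\Xi(f_i)/\|f_i\|$, and add $\gamma_if_i/\|f_i\|$ to $u$. At the end, output $h(x)=\arg\max_yu(x,y)$, breaking ties by the smallest label.

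Before round $i$, the function $u$ and all earlier $f_j$ depend on $x$ only through $x_1,\dots,x_{i-1}$. The factor $x_i$ therefore makes $f_i$ orthogonal to all earlier $f_j$. Hence the $\gamma_i$ are the initial terms of a sequence of independent standard normal variables. Given the observations, the mean of $\Xi(f)$ is $\langle f,u\rangle$.

Since $\|f_i\|^2\ge2\eta/c$, no update changes an entry by more than $\beta=\sqrt{c/\eta}\,\max_{i\le J}|\gamma_i|$. Thus $u\ge-(\vartheta+\beta)$ always. Also $\sum_yu(x,y)=0$. Maximizing the norm over the vertices of this simplex gives

$$\|u\|^2\le(c-1)(\vartheta+\beta)^2 .$$

If all $J$ rounds are played, then $\|u\|^2=\sum_{i\le J}\gamma_i^2$. As $J\to\infty$, this sum divided by $J$ tends to $1$ in probability, whereas the upper bound divided by $J$ tends to $(1-\eta)^2$. For large $J$, the procedure therefore stops early with probability at least $1-\eta$.

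At an inactive point, $\max_yu(x,y)\ge(c-1)\vartheta$. At every point this maximum is nonnegative. Consequently

$$\mathbb E\,\Xi(\mathbb 1_h)=\mathbb E\langle\mathbb 1_h,u\rangle\ge(1-\eta)^2\frac{(c-1)\vartheta}c,$$

which is the stated bound. Given the earlier decisions, each decision compares affine functions of $\Xi$. The payoff is thus linear on each of finitely many convex pieces, and so it is almost everywhere continuous. □

**Proof (Lemma 6).** By deleting columns, we may assume that $N$ is the largest integer allowed. Limits refer to $K,D\to\infty$, uniformly in $Q$. We have $N\ge K/2$ and $N=o(K\ln(QN))$. Put

$$r=\Big\lfloor\log_2\frac K{\ln K}\Big\rfloor,\qquad q=\Big\lfloor\frac{(1-\eta/2)K}{2^r}\Big\rfloor,\qquad E=\Big\lfloor\log_2Q+\frac r2-r^{2/3}\Big\rfloor .$$

We first use Lindström's alternating-sum construction [15]. There are $(1-o(1))2^r$ nonempty sets $A\subseteq\{1,\dots,r\}$ with $Q2^{|A|-1}\ge2^E$. Give each of them its own group of variables and a copy of the $q$ forms of Proposition A2. Since $q\to\infty$ and $E\sim\log_2(Q\sqrt K)$, there are at least $N$ variables in total. Keep $N$ of them.

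Index the rows by pairs $(j,S)$, with $j\le q$ and $S\subseteq\{1,\dots,r\}$. Consider a variable in group $A$ whose coefficient in form $j$ is $\beta\le2^E$. Choose a function $f$ from the subsets of $A$ to $\{0,\dots,Q\}$ that vanishes on sets of odd size and has total sum $\beta$. The entry of this variable in row $(j,S)$ is $f(S\cap A)$.

Suppose that a nonzero integer vector $v$ with $\|v\|_\infty<2^D$ lies in the kernel. Choose a largest $A$ on whose group $v$ is nonzero. For each $j$, sum the rows $(j,S)$ over $S\subseteq A$ with signs $(-1)^{|S|}$. The groups $A'\not\supseteq A$ cancel, and $v$ vanishes on the groups $A'\supsetneq A$. Hence all $q$ forms of group $A$ vanish, which contradicts Proposition A2.

An integer kernel vector is therefore determined by $v'=(\lfloor v_j/2^D\rfloor)_j$. If $\|v\|_1\le2N2^D$, then $\|v'\|_1\le3N$. There are at most $C^N$ such kernel vectors. At most $(7N^2)^{\sqrt N}$ of them have support of size at most $\sqrt N$.

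We remove the nonzero ones with random rows, as in [14]. Let $K'=\lfloor\eta K/4\rfloor$. Append $K'$ independent rows uniform on $\{0,1\}^N$ and $K'$ independent rows uniform on $\{0,\dots,Q\}^N$. By Theorem A4, the expected number of these vectors left in the kernel is at most

$$C^N\big((Q+1)N^{1/4}\big)^{-K'}+(7N^2)^{\sqrt N}(Q+1)^{-K'}.$$

The first term tends to zero because $N=o(K\ln(QN))$. The same relation gives $K\ln(Q+1)\ge N/\ln N$ eventually, so the second term tends to zero too. Some choice of rows therefore leaves no nonzero integer kernel vector with $\|v\|_1\le2N2^D$. □

**Proof (Theorem 4).** It suffices to argue along an arbitrary sequence with $m,U\to\infty$. Fix $\eta<\frac14$ and take $J$ from Lemma 5. Put

$$N=\Big\lfloor\frac{(1-2\eta)d}J\Big\rfloor,\qquad K=\Big\lfloor\frac{m-1}J\Big\rfloor-1,\qquad D=\Big\lceil\log_2\big(\sqrt{n/N}\,\ln U\big)\Big\rceil .$$

Then $N\to\infty$, $n/N\asymp U\ln U$ and $D\sim\frac12\log_2U$. Since $UmQ^2=nQ^2/\ln(nQ^2)$,

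$$K\Big(1+\frac{\log_2(Q\sqrt K)}D\Big)\sim\frac mJ\cdot\frac{\ln(UmQ^2)}{\ln U}\sim\frac dJ .$$

Thus Lemma 6 applies.

Divide $[0,1]$ into $N$ equal regions, and each region into $2^J$ equal cells indexed by $\{\pm1\}^J$. Let $\tilde n_{jxy}$ be the number of samples in region $j$ and cell $x$ with label $y$, minus its mean. Define

$$\Xi_j(f)=\sqrt{N/n}\,\sum_{x,y}f(x,y)\,\tilde n_{jxy}.$$

We run the procedure of Lemma 5 on all the $\Xi_j$ in parallel. In a given round it needs the integers

$$v_j=\sqrt{n/N}\;\Xi_j\big(\mathbb 1_{h_j^+}-\mathbb 1_{h_j^-}\big),$$

where $h_j^+=h_j^-$ if region $j$ has stopped. Each $v_j$ is a difference between two counts of correct predictions.

For $\beta\in\{0,\dots,Q\}^N$, let $h^\beta$ be the hypothesis that mixes $h_j^+$ and $h_j^-$ on region $j$, with probabilities $\beta_j/Q$ and $1-\beta_j/Q$. Then

$$nQ\big(\hat R(h^0)-\hat R(h^\beta)\big)=\beta\cdot v .$$

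By Lemma 6, $K+1$ evaluations recover $v$ whenever $\|v\|_1\le N2^D$. In every round, $\|v\|_1\le\sum_{j,x,y}|\tilde n_{jxy}|$, and this sum has mean at most $\sqrt{c2^JnN}$. By Markov's inequality, all recoveries succeed with probability $1-o(1)$.

The last hypothesis $h_m$ uses the output of the procedure in each region. Including it, we make at most $J(K+1)+1\le m$ evaluations. Let $F$ denote the payoff in Lemma 5. When all recoveries succeed,

$$\Delta(h_m)=\sqrt{\frac Nn}\cdot\frac1N\sum_{j=1}^NF(\Xi_j).$$

The $\Xi_j$ are exchangeable and have bounded fourth moments. By the finite-dimensional central limit theorem, $(\Xi_1,\Xi_2)$ converges in law to two independent copies of $\Xi$. The function $F$ is almost everywhere continuous and grows at most linearly. Hence $\mathbb EF(\Xi_1)\to\mathbb EF(\Xi)$ and $\operatorname{Cov}(F(\Xi_1),F(\Xi_2))\to0$.

The average therefore converges in probability to $\mathbb EF(\Xi)$. With probability tending to one,

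$$\Delta(h_m)\ge(1-\eta)^4\sqrt{1-2\eta}\;\frac{\sqrt{c-1}}c\sqrt{\frac dn}.$$

Since $\eta$ was arbitrary, the theorem follows. □

**Proof (Corollary 2).** Integrating the tail bound of Theorem 2 gives

$$\mathbb E\max_i|\Delta(h_i)|\le\Big(\sup_h\sigma(h)+\eta\Big)\frac{\sqrt d+\sqrt{\pi/2}}{\sqrt n}+e^{-n/M}.$$

Since $d\ge m\to\infty$ and $\eta$ is arbitrary, this proves both upper bounds. Theorem 4 gives the lower bounds, with $c=2$ for $\Omega$. □

## Appendix C. Technicalities

The first proposition is a local form of the binomial approximation to a sum of Bernoulli variables (compare [23]).

**Proposition A1.** *Let $L=3k$, and let $S$ be a sum of independent Bernoulli variables with means $q_1,\dots,q_L$. Put $v=\frac1L\sum_l(q_l-\frac13)^2$. For an absolute constant $C$,*

$$\chi:=\frac{\mathbb P\{S=k\}}{\mathbb P\{\mathrm{Bin}(L,\frac13)=k\}}\le L^{Cv}.$$

**Proof.** By Stirling's formula, the denominator is at least $1/(C\sqrt L)$. This settles the case $v\ge\frac1{100}$.

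Otherwise let $\beta$ be the average of the $q_l$. For $y\in[0,1]$, put $q_l(y)=\beta+y(q_l-\beta)$. Then

$$\sum_lq_l(y)(1-q_l(y))\ge L\big(\beta(1-\beta)-v\big)\ge L/6 .$$

Let $z=e^{\mathrm i\vartheta}-1$ and $f(y)=\prod_l(1+q_l(y)z)$. Since $\sum_l(q_l-\beta)=0$,

$$f'(y)=-\frac{yz^2}L\sum_{l<l'}(q_l-q_{l'})^2\prod_{j\ne l,l'}(1+q_j(y)z).$$

We have $|1+qz|^2=1-q(1-q)|z|^2$ and $\frac1L\sum_{l<l'}(q_l-q_{l'})^2\le Lv$. Hence

$$|f(1)-f(0)|\le CLv\,|z|^2e^{-L|z|^2/12}.$$

Fourier inversion over $\vartheta\in[-\pi,\pi]$ gives

$$\mathbb P\{S=k\}\le\mathbb P\{\mathrm{Bin}(L,\beta)=k\}+Cv/\sqrt L .$$

The binomial probability is largest at $\beta=\frac13$. Therefore $\chi\le1+Cv\le L^{Cv}$. □

**Proposition A2.** *For integers $q,D\ge1$ and $E\ge0$, there are $q$ linear forms in at least $q(1+E/D)-1$ variables, with coefficients in $\{0,\dots,2^E\}$, that have no common nonzero integer root with $\|v\|_\infty<2^D$.*

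**Proof.** We add forms one at a time, maintaining integers $i\ge1$ and $\beta\in[0,D]$ with three properties:

- the forms involve only $v_1,\dots,v_i$;
- every common root with $\|v\|_\infty<2^D$ has $|v_i|<2^\beta$;
- for such a root, $v_i=0$ implies $v_1=\dots=v_i=0$.

Start with no forms, $i=1$ and $\beta=D$. At each step, let $j\ge0$ be the least integer with $\beta+jD\ge E$, and put

$$A=v_i+\sum_{l=1}^j2^{\beta+(l-1)D}v_{i+l}.$$

For such roots, $|A|<2^{\beta+jD}$. Moreover, $A=0$ forces $v_i=\dots=v_{i+j}=0$, because the last nonzero term dominates the sum of the others.

Add the form $A+2^Ev_{i+j+1}$, and replace $(i,\beta)$ by $(i+j+1,\ \beta+jD-E)$. The three properties are preserved, and $Di-\beta$ increases by $D+E$. After $q$ steps, $i\ge q(1+E/D)$. Setting the last variable to zero gives the required forms. □
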